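\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{cleveref}
\crefname{assumption}{Assumption}{Assumptions}
\Crefname{assumption}{Assumption}{Assumptions}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\SE}{\ensuremath{\mathrm{SE}(3)}}
\newcommand{\se}{\mathfrak{se}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Gnorm}[1]{\lVert#1\rVert_{G}}
\newcommand{\Hnorm}[1]{\lVert#1\rVert_{H}}
\newcommand{\opnorm}[1]{\left\lVert#1\right\rVert_{\mathrm{op}}}
\newcommand{\sgnorm}[1]{\left\lVert#1\right\rVert_{\mathrm{sg}}}
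\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\GOI}{\mathrm{GOI}}

\title{\bf The Stability Radius by One Contraction: Whitening, Cauchy's Formula,
and Weak Observability in $\SE$ Pose Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Feng, Kao, and Yu: the
least-squares camera pose computed from $n$ features exists, is locally unique,
and has observable error $O(\sigma/\sqrt{n\lmin})$, where $\lmin$ is the least
positive eigenvalue of the Gauss--Newton curvature. In coordinates where the
curvature is the identity, the estimator is the fixed point of
$y\mapsto y-\bar s(y)$, with $\bar s$ the averaged score. Cauchy's integral
formula and the scalar Hoeffding inequality show that this map is a contraction,
and every assertion of the theorem follows. The proof needs no matrix
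concentration, no Newton--Kantorovich theorem, and no localization step, and it
never computes the empirical Hessian. It covers every metric, every noise level,
and rank-deficient curvature. It also lowers the sample size required for the
error bound, whose dependence on the geometry improves from $\lmin^{-3}$ to
$\lmin^{-2}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A camera pose fitted to noisy image points is only as accurate as its least
constrained direction. Feng, Kao, and Yu~\cite{fky} make this precise through
the curvature $H=\E[J^{\top}WJ]$ of the least-squares problem. Their influence
and Fisher identities are first-order calculations at the true pose. Their
finite-sample result, the stability theorem \cite[Theorem~3]{fky}, concerns the
nonlinear estimator itself: with probability at least $1-2\delta$ and for $n$
above an explicit threshold, the estimating equation has exactly one root near
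the true pose, and its observable error in a given metric $G$ satisfies
\begin{equation}
\label{eq:intro}
\Gnorm{\hat\xi_{n,O}}\;\lesssim\;\sigma\sqrt{\frac{\log(12/\delta)}{n\,\lmin}} .
\end{equation}

The proof in~\cite{fky} bounds the score coordinate by coordinate, splits the
empirical Hessian into two parts, and controls them by the matrix Bernstein
inequality and a vector tail bound. It then inverts the Hessian, estimates a
Taylor remainder, solves a quadratic inequality for the error, and invokes the
Newton--Kantorovich theorem. We replace this chain by one observation. The
perspective score is holomorphic in the pose, so its \emph{derivative} on a whole
ball is bounded by a single average of its \emph{values}, and each value is a
plain i.i.d.\ mean. The paper makes three contributions.

\begin{enumerate}
\item \textbf{One contraction.} Existence, uniqueness, and \eqref{eq:intro} come
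from one application of Banach's fixed-point theorem (\cref{thm:stability}). The
only other tools are Cauchy's formula and Hoeffding's inequality for real
variables. No result of~\cite{fky} is used.

\item \textbf{A stronger conclusion.} The error inequality of~\cite{fky} holds
without its quadratic term. A locally unique root obeying \eqref{eq:intro}
exists once $n\gtrsim(1+\sigma^{2}\lmin^{-2})\log(12/\delta)$, whereas
\cite{fky} also requires $n\gtrsim\sigma^{2}\lmin^{-3}\log(12/\delta)$.

\item \textbf{Smoothness from the stated hypotheses.} The Kantorovich argument
needs a Lipschitz Hessian, which involves third derivatives of the residual,
while the hypotheses bound only the first two. \Cref{lem:extension} derives all
the smoothness we need from those two bounds and the form of the perspective
map.
\end{enumerate}

\paragraph{Organization.}
Earlier work is discussed in \cref{sec:related}, and the model and the two tools
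are stated in \cref{sec:prelim}. \Cref{sec:observable} proves two pointwise
bounds on the score. \Cref{sec:if}, which may be skipped, reads off the influence
identity from them. \Cref{sec:stability} proves the stability theorem, and
\cref{sec:discussion} comments on its scope.

\section{Related work}
\label{sec:related}

\paragraph{Stability and influence on $\SE$.}
The model, the hypotheses, \cref{thm:if}, and part~(ii) of \cref{thm:stability}
are due to Feng, Kao, and Yu~\cite{fky}, whose proof of the stability theorem is
the only earlier one we know. Influence functions go back to
Hampel~\cite{hampel}.

\paragraph{Fixed points and the information metric.}
Solving an estimating equation by contraction is classical.
Kuchibhotla~\cite[Theorem~2.1]{kuchibhotla}, following Yuan and
Jennrich~\cite{yuan}, gives a deterministic version, and our fixed-point step is
that argument. It takes as a hypothesis a uniform bound on the derivative over a
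ball, which is the estimate that has to be proved here. Working on an ellipsoid
of the information metric is also standard, as in Spokoiny~\cite{spokoiny} and
Ostrovskii and Bach~\cite{ostrovskii}.

\paragraph{Uniform control of empirical risks.}
Mei, Bai, and Montanari~\cite{mei} control empirical gradients and Hessians by
covering arguments, and Zekhnini, Escande, and Iutzeler~\cite{zekhnini} locate
empirical minimizers by chaining and peeling. Michelena, Ferreira Da Costa, and
Picheral~\cite{michelena} obtain convexity radii for separable least squares from
third-derivative bounds. We use analyticity instead. Extending a model to complex
parameters in order to bound an empirical process is an idea we take from
Watanabe~\cite{watanabe}; it is related to the use of Sobolev's inequality to
replace a supremum by an integral, as in~\cite{yoshida}. What we add is that the
hypotheses of~\cite{fky} already provide a uniform complex extension, and that
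after whitening this yields the whole theorem in one step.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Group and metric.}
A pose $g=(R,t)\in\SE$ sends a world point $X$ to camera coordinates
$g^{-1}X=R^{\top}(X-t)$. Poses near the true pose $g^{*}$ are written
$\exp(\xi)g^{*}$, where $\xi=(\rho,\phi)\in\se\cong\R^{6}$ generates the velocity
field $X\mapsto\rho+\phi\times X$. We fix a positive-definite matrix $G$ with
least eigenvalue $\gamma$ and put $\Gnorm{\xi}^{2}=\xi^{\top}G\xi$. The Euclidean
norm of a real or complex vector is $\norm{\cdot}$, and $\opnorm{\cdot}$ is the
induced norm. Transposes are never conjugated, and $X^{\wedge}w=X\times w$.

\paragraph{Measurement model and score.}
A feature $X$ is observed as $z=\pi(g^{*-1}X)+\eta$, with
$\pi(p)=(p_{1},p_{2})/p_{3}$. Its residual, Jacobian, and score at $g$ are
\[
r(z,g)=z-\pi(g^{-1}X),\qquad
J(g)=\partial_{v}\,r(z,\exp(v)g)\big|_{v=0},\qquad
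\psi(z,g)=J(g)^{\top}W\,r(z,g).
\]
We omit $g$ when $g=g^{*}$. The curvature is $H=\E[J^{\top}WJ]$, and
$\Hnorm{\xi}^{2}=\xi^{\top}H\xi$. The hypotheses are those of~\cite{fky}, except
that (A1) and (A2) are needed only at $g^{*}$.

\begin{assumption}[Regularity]
\label{as:reg}
\emph{(A1)} $\opnorm{D_{g}J}\le C_{J'}$ for almost every feature.
\emph{(A2)} $\opnorm{J}\le C_{J}$ for almost every feature, and
$\opnorm{W}\le C_{W}$.
\emph{(A3)} The noise $\eta$ is centered, independent of the feature, and has
covariance $\sigma^{2}\Sigma_{0}$. The weight is $W=\Sigma_{0}^{-1}$, and the
normalized noise $\nu=\sigma^{-1}W^{1/2}\eta$ satisfies
$\E e^{w^{\top}\nu}\le e^{K^{2}\norm{w}^{2}/2}$ for $w\in\R^{2}$.
\emph{(A4)} The pairs $(X_{k},\eta_{k})$, $1\le k\le n$, are i.i.d., and
$J^{\top}WJ\preceq\kappa H$ almost surely.
\end{assumption}

A \emph{constant} is a positive number depending only on
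$C_{J},C_{W},C_{J'},\kappa,K$ and, through $\gamma$, on the fixed metric (see
\cref{rem:conventions}). We write $a\lesssim b$ if $a\le Cb$ for a constant $C$.

\paragraph{Hoeffding's inequality.}
For a random vector $Y$ let
$\sgnorm{Y}=\inf\{M>0:\E\exp(\norm{Y}^{2}/M^{2})\le2\}$. This is a norm, and (A3)
gives $\sgnorm{\nu}\lesssim1$ \cite[Proposition~2.5.2]{vershynin}. By Markov's
inequality, $\norm{Y}\le\sgnorm{Y}\sqrt{\log(2/\delta)}$ with probability at least
$1-\delta$. For i.i.d.\ copies $Y_{k}$ of $Y\in\CC^{m}$, $m\le6$,
\begin{equation}
\label{eq:hoeffding}
\sgnorm{\tfrac1n\textstyle\sum_{k}Y_{k}-\E Y}\;\lesssim\;\sgnorm{Y}/\sqrt n .
\end{equation}
For real scalars this is \cite[Proposition~2.6.1 and Lemma~2.6.8]{vershynin};
summing over the $2m$ real coordinates gives \eqref{eq:hoeffding}.

\paragraph{Cauchy's formula.}
Let $\mu$ be the uniform probability measure on the torus
$|\zeta_{1}|=\dots=|\zeta_{m}|=2\tau$ in $\CC^{m}$, $m\le6$. The torus and its
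polydisc lie in the ball $\norm{\zeta}<5\tau$. If $T$ is holomorphic on that
ball, then $T(y)=\int T(\zeta)\prod_{j}\frac{\zeta_{j}}{\zeta_{j}-y_{j}}\,d\mu(\zeta)$
inside the polydisc \cite[Theorem~2.2.1]{hormander}. For $\norm{y}\le\tau$, each
first partial derivative of the kernel has modulus at most $2^{m}/\tau$, so
\begin{equation}
\label{eq:cauchy}
\sup_{\norm{y}\le\tau}\opnorm{T'(y)}\;\lesssim\;\frac1\tau\int\norm{T}\,d\mu .
\end{equation}

\section{The observable subspace and the whitened score}
\label{sec:observable}

Let $\lambda_{1}\ge\dots\ge\lambda_{m}=\lmin$ be the positive eigenvalues of
$Hv=\lambda Gv$, with $G$-orthonormal eigenvectors $v_{1},\dots,v_{m}$. These
span the \emph{observable subspace} $O$. We parametrize it by $\xi=Qy$,
$y\in\R^{m}$, where $Q$ has columns $v_{i}/\sqrt{\lambda_{i}}$. Then
\begin{equation}
\label{eq:Q}
Q^{\top}HQ=I,\qquad
\opnorm{Q}^{2}\le\frac{1}{\gamma\lmin},\qquad
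\lmin\Gnorm{\xi}^{2}\le\Hnorm{\xi}^{2}=\norm{y}^{2}\le\bar\lambda\,\Gnorm{\xi}^{2},
\end{equation}
where the constant $\bar\lambda=C_{J}^{2}C_{W}/\gamma$ bounds $\lambda_{1}$ by (A2).

\begin{definition}[Whitened score and roots]
\label{def:root}
The \emph{whitened score} of a measurement is
$s(y)=Q^{\top}\psi(z,\exp(Qy)g^{*})$, and $\bar s$ is its average over the
sample. A \emph{root} of the empirical estimating equation is a point
$\xi=Qy\in O$ with $\bar s(y)=0$. The corresponding estimate is
$\hat g_{n}=\exp(\xi)g^{*}$, with observable error $\hat\xi_{n,O}=\xi$.
\end{definition}

When $H$ is invertible this is the full equation $\sum_{k}\psi(z_{k},g)=0$.
Otherwise it is the equation projected onto $O$ and solved on $\exp(O)g^{*}$,
exactly as in~\cite{fky}.

\begin{lemma}[Complex extension]
\label{lem:extension}
There is a constant $d_{0}$ such that, for almost every feature, the maps
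$f(\xi)=r(z,\exp(\xi)g^{*})-\eta$ and $J_{\xi}=J(\exp(\xi)g^{*})$ extend
holomorphically to $\{\xi\in\CC^{6}:\norm{\xi}<d_{0}\}$, where they satisfy
\[
\norm{f(\xi)-J\xi}\lesssim\norm{\xi}^{2},\qquad
\opnorm{J_{\xi}-J}\lesssim\norm{\xi}.
\]
\end{lemma}

\begin{proof}
With $g^{*}=(R,t)$ and $p=g^{*-1}X$, put
$P=p_{3}^{-1}[\,I_{2}\;\;{-\pi(p)}\,]R^{\top}$ and $\ell=p_{3}^{-1}Re_{3}$.
Moving the camera to $\exp(v)\exp(\xi)g^{*}$ amounts to displacing the point by
$h=\exp(-\xi)\exp(-v)X-X$, which changes the residual by
\begin{equation}
\label{eq:fraction}
F(\xi,v)=\pi(p)-\pi(p+R^{\top}h)=-\frac{Ph}{1+\ell^{\top}h}.
\end{equation}
In particular $J=[\,P\;\;{-PX^{\wedge}}\,]$. We claim that
$(\opnorm{P}+\norm{\ell})(1+\norm{X})\lesssim1$.

By (A2), $\opnorm{P}\le C_{J}$, and $\norm{Pw}\norm{X}\le C_{J}$ for every unit
$w\perp X$. Choose such a $w$ that is also orthogonal to $\ell$. Then $R^{\top}w$
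has third coordinate zero, so $\norm{Pw}=1/|p_{3}|=\norm{\ell}$, which proves the
claim for $\ell$. For $P$ it remains to bound $PX$. Along $\xi=(0,\alpha w)$,
$v=0$, we have $\norm{h'}=\norm{X}$ and $h''=-X$ at $\alpha=0$. Differentiating
$(1+\ell^{\top}h)F=-Ph$ twice there gives $PX=F''+2(\ell^{\top}h')F'$, so
$\norm{PX}\le C_{J'}+2C_{J}^{2}$. This proves the claim.

The map $h$ is entire in $(\xi,v)$, and
$\norm{h}\lesssim(1+\norm{X})\norm{(\xi,v)}$ on the complex unit ball. By the
claim, $\norm{Ph}$ and $|\ell^{\top}h|$ are at most $\frac12$ on a complex ball of
constant radius $2d_{0}$. There $F$ is holomorphic and $\norm{F}\le1$, so by
Cauchy's estimates its second derivatives are $\lesssim1$ on the ball of radius
$d_{0}$. Since $f(\xi)=F(\xi,0)$ and $J_{\xi}=\partial_{v}F(\xi,0)$, both bounds
follow.
\end{proof}

\begin{lemma}[Size and mean of the score]
\label{lem:score}
There is a constant $c_{0}\le1$ such that $s$ is almost surely holomorphic on
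$\{y\in\CC^{m}:\norm{y}<c_{0}\lmin\}$, where
\begin{equation}
\label{eq:score}
\norm{s(y)}\lesssim\norm{y}+\sigma\norm{\nu},\qquad
\norm{\E s(y)-y}\lesssim\norm{y}^{2}/\lmin .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Q}, $\norm{Qy}<c_{0}(\bar\lambda/\gamma)^{1/2}\le d_{0}$ if $c_{0}$ is
small. Write $s(y)=B_{y}^{\top}(u_{y}+\sigma\nu)$, where $B_{y}=W^{1/2}J_{Qy}Q$ and
$u_{y}=W^{1/2}f(Qy)$ do not involve the noise. \Cref{lem:extension} and
\eqref{eq:Q} give
\[
\opnorm{B_{y}-B_{0}}\lesssim\norm{y}/\lmin,\qquad
\norm{u_{y}-B_{0}y}\lesssim\norm{y}^{2}/\lmin .
\]
By (A4), $\opnorm{B_{0}}\le\sqrt\kappa$. Hence $\opnorm{B_{y}}\lesssim1$ and
$\norm{u_{y}}\lesssim\norm{y}$, which gives the first bound. For the second, (A3)
and $\E[B_{0}^{\top}B_{0}]=I$ yield
$\E s(y)-y=\E\big[(B_{y}-B_{0})^{\top}u_{y}+B_{0}^{\top}(u_{y}-B_{0}y)\big]$.
\end{proof}

\section{Influence function}
\label{sec:if}

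The influence identity \cite[Theorem~1]{fky} is the first-order content of
\eqref{eq:score}. We include the classical argument because it is immediate in
these coordinates. Let $P_{O}$ be the $G$-orthogonal projector onto $O$ and
$\mathcal A_{OO}$ the restriction of $G^{-1}H$ to $O$. The Geometric
Observability Index of a measurement $z$ is
$\GOI(z)=\Gnorm{\mathcal A_{OO}^{-1}P_{O}G^{-1}\psi(z)}$. Its influence $\IF(z)$
is the derivative at $\varepsilon=0$ of the population root when a fraction
$\varepsilon$ of the measurement law is moved to $z$.

\begin{theorem}[Influence function]
\label{thm:if}
Under (A1)--(A3), $\IF(z)=-\mathcal A_{OO}^{-1}P_{O}G^{-1}\psi(z)$, and so
$\GOI(z)=\Gnorm{\IF(z)}$.
\end{theorem}

\begin{proof}
The size of the constants is irrelevant here, so (A2) can replace (A4) as the
bound on $B_{0}$ in \cref{lem:score}. The map $S(y)=\E s(y)=\E[B_{y}^{\top}u_{y}]$
is an average of uniformly bounded holomorphic maps, hence smooth, and
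\eqref{eq:score} gives $S(0)=0$ and $S'(0)=I$. If $s_{z}$ is the whitened score
of $z$, the implicit function theorem solves
$(1-\varepsilon)S(y)+\varepsilon s_{z}(y)=0$ near the origin, with
$\dot y(0)=-s_{z}(0)$. Thus $\IF(z)=-QQ^{\top}\psi(z)$, and
$QQ^{\top}=\sum_{i}\lambda_{i}^{-1}v_{i}v_{i}^{\top}=\mathcal A_{OO}^{-1}P_{O}G^{-1}$.
\end{proof}

\section{Stability radius}
\label{sec:stability}

Part~(ii) below is \cite[Theorem~3]{fky}. Part~(i) is the stronger statement that
the contraction gives directly.

\begin{theorem}[Stability radius]
\label{thm:stability}
Under \cref{as:reg} there are constants $c_{1},c_{2},c_{3},c_{4},\theta$ with the
following property. For $0<\delta<\frac12$ set
\[
L=\log(12/\delta),\qquad
a_{n}=c_{1}\sigma\sqrt{\frac{L}{n\lmin}},\qquad
b=\frac{c_{2}}{\lmin},\qquad
n_{0}=c_{3}(1+\sigma^{2})\lmin^{-2}L .
\]
For each $n$, both of the following hold with probability at least $1-2\delta$.
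\begin{enumerate}
\item[(i)] If $n\ge c_{4}(1+\sigma^{2}\lmin^{-2})L$, the ellipsoid
$\{\xi\in O:\Hnorm{\xi}\le\theta\lmin\}$ contains exactly one root. It satisfies
$\Hnorm{\hat\xi_{n,O}}\le c_{1}\sigma\sqrt{L/n}$, and hence
$\Gnorm{\hat\xi_{n,O}}\le a_{n}$.
\item[(ii)] If $n\ge n_{0}$, every root in the ball $\Gnorm{\xi}<1/(2b)$ satisfies
$\Gnorm{\hat\xi_{n,O}}\le a_{n}+b\,\Gnorm{\hat\xi_{n,O}}^{2}$. If also
$4a_{n}b<1$, that is, $n>16c_{1}^{2}c_{2}^{2}\sigma^{2}\lmin^{-3}L$, then this ball
contains exactly one root, and $\Gnorm{\hat\xi_{n,O}}\le2a_{n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Roots correspond to real fixed points of $T(y)=y-\bar s(y)$. Put
$\tau=\theta\lmin$, with $\theta\le c_{0}/5$ to be chosen, so that
\cref{lem:score} applies for $\norm{y}<5\tau$. Implied constants do not depend on
$\theta$.

\emph{One average.}
With $\mu$ as in \eqref{eq:cauchy}, let $U=\int\norm{\bar s-\E s}\,d\mu$. Since
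$T(y)=(y-\E s(y))-(\bar s(y)-\E s(y))$, Cauchy's bound \eqref{eq:cauchy} and the
second bound in \eqref{eq:score} give
\[
\sup_{\norm{y}\le\tau}\opnorm{T'(y)}\;\lesssim\;\theta+U/\tau .
\]
At each fixed $\zeta$, Hoeffding's inequality \eqref{eq:hoeffding} and the first
bound in \eqref{eq:score} give
\[
\sgnorm{\bar s(\zeta)-\E s(\zeta)}\;\lesssim\;(\norm{\zeta}+\sigma)/\sqrt n .
\]
At $\zeta=0$ this says $\sgnorm{T(0)}\lesssim\sigma/\sqrt n$. Averaging over the
torus, by Jensen's inequality for $x\mapsto e^{x^{2}/M^{2}}$, gives
$\sgnorm{U}\lesssim(\tau+\sigma)/\sqrt n$. So there is a constant $C_{*}$,
independent of $\theta$, such that with probability at least $1-2\delta$
\begin{equation}
\label{eq:event}
\norm{T(0)}\le C_{*}\sigma\sqrt{L/n},\qquad
\sup_{\norm{y}\le\tau}\opnorm{T'(y)}\le C_{*}\theta+C_{*}(1+\sigma/\tau)\sqrt{L/n}.
\end{equation}

\emph{Contraction.}
Take $\theta=\min\{c_{0}/5,\,1/(4C_{*})\}$ and $c_{4}=32C_{*}^{2}/\theta^{2}$. The
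hypothesis of (i) then gives $C_{*}(1+\sigma/\tau)\sqrt{L/n}\le\frac14$. On the
event \eqref{eq:event}, $T$ is $\frac12$-Lipschitz on the real ball
$\norm{y}\le\tau$ and $\norm{T(0)}\le\tau/4$, so $T$ maps this ball into itself.
By Banach's theorem it has exactly one fixed point $\hat y$ there, and
$\norm{\hat y}\le\norm{T(0)}+\frac12\norm{\hat y}$. In view of \eqref{eq:Q}, this
is (i) with $c_{1}=2C_{*}$.

\emph{Part (ii).}
Take $c_{3}=c_{4}\max\{1,\bar\lambda^{2}\}$, so that $n\ge n_{0}$ implies the
hypothesis of (i), and $c_{2}=\bar\lambda^{1/2}/(2\theta)$, so that the ball of
(ii) lies in the ellipsoid by \eqref{eq:Q}. The only possible root in the ball is
then the root of (i). Its $G$-norm is at most $a_{n}$, which implies both
inequalities, and it does lie in the ball when $4a_{n}b<1$.
\end{proof}

\begin{remark}[The two conventions]
\label{rem:conventions}
The proof in~\cite{fky} also solves the equation on $O$, and it also absorbs the
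comparison between $\norm{\cdot}$ and $\Gnorm{\cdot}$ into its constants. Neither
convention can be dropped. If the features are collinear, rotating the camera
about their line changes no residual, so the unrestricted equation has no
isolated root. If $H$ is invertible and $G=\alpha I$, then $n_{0}$ and $a_{n}b$
would tend to zero with $\alpha$ were the constants independent of $G$. The
theorem would then give an isolated root for $n=1$, when the roots form a
four-dimensional manifold.
\end{remark}

\section{Discussion and limitations}
\label{sec:discussion}

Two choices account for the shorter proof. Whitening makes the score isotropic,
so the factor $\lmin^{-1/2}$ in \eqref{eq:intro} is just a change of norm. It also
explains the better sample size. Along the weakest direction the ellipsoid of
part~(i) has $G$-radius $\theta\sqrt{\lmin}$, while the ball of part~(ii) has
radius of order $\lmin$. The $\lmin^{-3}$ condition serves only to fit the root
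into the smaller set.

Cauchy's formula removes the analysis of the derivative of the score. That
derivative contains the term $(D_{g}J)^{\top}Wr$, whose Lipschitz constant
involves a third derivative of the residual multiplied by the noise. The
Lipschitz bound asserted in~\cite{fky} does not account for this contribution,
and bounding it term by term would make $c_{2}$ grow with $\sigma$. Here it is
part of the single variable $U$, and the constants are independent of $\sigma$,
as the theorem requires.

The argument has three limitations. It uses the perspective model, through
\cref{lem:extension} alone, and makes no claim for residuals that are merely twice
differentiable. The factor $2^{m}$ behind \eqref{eq:cauchy} is harmless for
$m\le6$ but unsuited to high dimension, and we have not optimized the constants.
Finally, like the original theorem, the result is local and does not exclude
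distant roots.

\section{Conclusion}
\label{sec:conclusion}

The stability radius $O(\sigma/\sqrt{n\lmin})$ rests on two pointwise facts about
the whitened score: it is sub-Gaussian, and its mean is the identity map up to a
quadratic error. Because both hold for complex perturbations of the pose,
Cauchy's formula turns them into a contraction, whose fixed point is the
estimator.

\end{document}
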